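# Tight Exponents for Linear Models in Non-interactive Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many users are needed to fit a linear model with one round of locally private messages. Dagan and Feldman proved exponential lower bounds for this problem, but the correct exponents remained unknown. We show that the exponent is $\Theta(d\ln(1+k/d))$ in dimension $d$. Here $k=1/\alpha$ for minimizing a convex Lipschitz loss to accuracy $\alpha$, and $k=1/\sqrt\alpha$ for a smooth loss, even one with condition number 2. For learning a halfspace of margin $\gamma$ to any error $\alpha<1/2$, we have $k=\operatorname{arccosh}(1/2\alpha)/\sqrt\gamma$. We also characterize the individual convex losses that can be minimized with polynomially many samples, by a condition of analyticity.

## 1 Introduction

We consider two standard ways of fitting a linear predictor to private data. In both, examples $(x,y)$ come from an unknown distribution $\lambda$ on $B_d\times\{\pm1\}$, where $B_d$ is the Euclidean unit ball. We write $z=yx$.

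- *Convex loss minimization.* Given a convex function $\varphi:[-1,1]\to\mathbb R$, let $L_\lambda(w)=\mathbb E_\lambda\,\varphi(\langle w,z\rangle)$. The task is to find $w\in B_d$ with $L_\lambda(w)\le\min_{B_d}L_\lambda+\alpha$.
- *Large-margin learning.* Some unit vector $w^*$ is promised to satisfy $\langle w^*,z\rangle\ge\gamma$ almost surely. The task is to find a hypothesis $h:B_d\to[-1,1]$ with $\operatorname{err}_\lambda(h):=\mathbb E_\lambda(1-yh(x))/2\le\alpha$. Fractional values represent randomized predictions.

An algorithm must succeed with probability $2/3$ on every admissible distribution.

In *local differential privacy* (LDP) [KLNRS11], each user holds one example and randomizes it before it reaches the server. With interaction, noisy gradient methods solve both tasks using polynomially many users. A *non-interactive* protocol has to collect all messages at once.

Smith, Thakurta and Upadhyay [STU17] gave a non-interactive protocol for convex optimization whose sample complexity is exponential in $d$, and asked whether this is necessary. Daniely and Feldman [DaF19] asked whether large-margin halfspaces can be learned with polynomially many samples. Polynomial approximation of the loss avoids the exponential dependence on $d$ for linear models, at a cost in the dependence on $\alpha$ [ZMW17, WGSX20].

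The closest earlier work is by Dagan and Feldman [DF20], who showed that neither task has polynomial sample complexity. For 1-Lipschitz, $\sigma$-smooth and $\mu$-strongly convex $\varphi$, their lower bound is

$$\exp\left(\Omega\left(\min\left\{d^{0.16},\ \left(\frac{\min(1,\sigma)}{\max(\mu,\alpha)}\right)^{0.19}\right\}\right)\right).\tag{1}$$

For large-margin learning with expected error $\frac12-\gamma^{1-r}$, where $0<r<1$, their bound is $\exp(\Omega(\gamma^{-2r/5}))$ in dimension $d\ge\gamma^{-2-2r/5}$.

These results leave open the true exponents, the effect of strong convexity, and the question of which losses are easy. We resolve all three. Our bounds are expressed through

$$\Psi(d,k)=d\ln(1+k/d),$$

which is $\Theta(k)$ when $d\ge k$. Throughout, the privacy parameter is $\varepsilon\in(0,1]$, and $c,C$ are positive absolute constants that may change from line to line.

We state the results next. Section 2 collects background, Section 3 treats convex losses, and Section 4 treats large-margin learning.

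### 1.1 Characterization of convex loss minimization

Let $N(\varphi,d,\alpha,\varepsilon)$ be the least number of users with which a non-interactive $\varepsilon$-LDP protocol solves the first task. Let $\mathcal L(\mu,\sigma)$ be the class of 1-Lipschitz, $\mu$-strongly convex, $\sigma$-smooth functions on $[-1,1]$. The value $\sigma=\infty$ imposes no smoothness.

**Theorem 1.** *Let $d\ge3$, $0<\alpha\le c$, $0\le\mu\le\frac14$ and $\frac12\le\sigma\le\infty$. Put $k=\min\{1/\alpha,\sqrt{\sigma/\alpha}\}$. Then*

$$\frac{c\,e^{c\Psi(d,k)}}{\varepsilon^2}\ \le\ \sup_{\varphi\in\mathcal L(\mu,\sigma)}N(\varphi,d,\alpha,\varepsilon)\ \le\ \frac{Cd\,e^{C\Psi(d,k)}}{\varepsilon^2}.$$

*The lower bound with $k=1/\alpha$ holds for the fixed hinge loss $\varphi(t)=\max\{0,\frac14-t\}$.*

The factor $d$ can be absorbed into the exponent when $d\le e^k$. A linear dependence on $d$ is already necessary for linear losses [DJW18].

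In high dimension, the exponent is therefore $\Theta(1/\alpha)$ for Lipschitz losses and $\Theta(1/\sqrt\alpha)$ for smooth ones. It does not depend on $\mu$. In particular, it is $\Theta(1/\sqrt\alpha)$ when $\sigma/\mu=2$, where (1) gives only a constant.

Our second theorem concerns one loss at a time. Define the approximate coefficient norm

$$W(\varphi,\rho)=\inf\Big\{\sum_j|a_j|\ :\ p(t)=\sum_ja_jt^j\text{ is a polynomial and }\max_{[-1,1]}|p-\varphi|\le\rho\Big\}.$$

We may normalize $\varphi(0)=0$. If $\varphi\ge0$, then $w=0$ is always optimal. Otherwise, after a reflection, $\varphi$ is negative somewhere in $(0,1]$.

**Theorem 2.** *Let $\varphi$ be convex and 1-Lipschitz, with $\varphi(0)=0$ and $\varphi(t)<0$ for some $t>0$. There is a constant $C_\varphi$ such that, for $0<\alpha\le\frac12$,*

$$\frac{c\,W(\varphi,C_\varphi\sqrt\alpha)^2}{\varepsilon^2}\ \le\ N(\varphi,d,\alpha,\varepsilon)\ \le\ \frac{Cd\,(1+W(\varphi,\alpha/4))^2\ln(1/\alpha)}{\varepsilon^2\alpha^2}.$$

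*The upper bound holds for all $d$, and the lower bound for $d\ge\alpha^{-2}$. Moreover, $N$ is bounded by a polynomial in $d,1/\alpha,1/\varepsilon$ if and only if $\varphi\circ\tanh$ extends to a bounded holomorphic function on some strip $\{|\operatorname{Im}u|<\theta\}$ with $\theta>0$.*

The condition holds for every loss that is analytic on a neighborhood of $[-1,1]$. It fails if $\varphi$ is non-analytic at even one interior point, however many derivatives it has there. Wang, Gaboardi and Xu [WGX18] asked for conditions on a loss that make non-interactive protocols sample-efficient. For these linear models, Theorem 2 gives a necessary and sufficient one.

### 1.2 Characterization of large-margin learning

Let $N_{\rm mar}(d,\gamma,\alpha,\varepsilon)$ be the sample complexity of the second task.

**Theorem 3.** *Let $d\ge6$, $0<\gamma\le\frac16$ and $0<\alpha<\frac12$. Put $k=\operatorname{arccosh}\!\big(\frac1{2\alpha}\big)/\sqrt\gamma$. Then*

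$$\frac{c\,e^{c\Psi(d,k)}}{\varepsilon^2}\ \le\ N_{\rm mar}(d,\gamma,\alpha,\varepsilon)\ \le\ \frac{Cd\,e^{C\Psi(d,k)}}{\varepsilon^2(\alpha\gamma)^C}.$$

For $\alpha\le\frac14$, we have $k=\Theta(\ln(1/\alpha)/\sqrt\gamma)$. For $\alpha=\frac12-\eta$ with $\eta\le\frac14$, we have $k=\Theta(\sqrt{\eta/\gamma})$. In the regime of [DF20], the correct exponent is thus $\gamma^{-r/2}$, and it is reached already in dimension $O(\gamma^{-r/2})$. Our hard instances lie on the sphere, whereas theirs lie in a scaled Boolean cube.

**Techniques.** Our upper bounds use the factorization mechanism of Edmonds, Nikolov and Ullman [ENU20], with polynomial features as in [SSS11]. For classification, we follow Edmonds, Nikolov and Pitassi [ENP22] in using a surrogate that is small on correct examples and at least 1 on mistakes. One-sided polynomials of degree about $1/\sqrt\gamma$ go back to Klivans and Servedio [KS08]. We compose them with a bounded polynomial that enlarges the margin, which gives the right dependence on $d$.

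Our lower bounds hide moment-matched distributions along a random direction, as in [DKS17, DF20], and analyze them with spherical harmonics, as in [DLS14]. The tight exponents come from explicit moment-matched pairs and from a harmonic estimate that holds uniformly in degree and dimension.

## 2 Preliminaries

### 2.1 Polynomials

The function $\Psi(d,\cdot)$ is increasing and concave and vanishes at 0. Changing $k$ by a constant factor therefore changes $\Psi$ by at most a constant factor. Also,

$$\max\{\ln(1+k),\ \min(d,k)\ln2\}\le\Psi(d,k)\le k.\tag{2}$$

We write $\operatorname{clip}(t)=\max\{-1,\min\{1,t\}\}$, and $\delta_t$ for the point mass at $t$. For a measure $P$, we write $Pf=\int f\,dP$. The Chebyshev polynomials are $T_j(\cos\theta)=\cos j\theta$.

We use three classical facts [DL93]. In the last two, $p$ has degree at most $D$ and $|p|\le M$ on $[-1,1]$.

- *Jackson's theorem.* For $D\ge2$, a 1-Lipschitz, $\sigma$-smooth function on $[-1,1]$ is uniformly within $C\min\{1/D,\sigma/D^2\}$ of a polynomial of degree at most $D$.
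- *Markov's inequality.* We have $|p'|\le D^2M$ on $[-1,1]$.
- *Bernstein's growth bound.* We have $|p|\le(1+\sqrt2)^DM$ on the complex unit disc. Hence every coefficient of $p$ has magnitude at most $3^DM$.

Several of our constructions use the Fejér polynomial $R_n$. It has degree $n-1$ and is defined by

$$R_n(t)=\sum_{|j|<n}\frac{n-|j|}{n^2}\,T_{|j|}(1-2t),\qquad\text{so that}\qquad R_n(\sin^2\theta)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2.$$

The following bounds are verified in Appendix A.

**Lemma 4.**

1. *On $(0,1]$, we have $0\le R_n(t)\le\min\{1,1/(n^2t)\}$.*
2. *On $[-1,0]$, we have $1\le R_n(t)\le6^n$.*
3. *On $[-1,1]$, we have $1-R_n(t)\le(n^2-1)t/3$.*
4. *On $[0,1]$, for $n\ge2$, we have $1-R_n(t)\ge\min\{1,n^2t\}/36$.*

### 2.2 Differential privacy

An *$\varepsilon$-local randomizer* is a randomized map $\mathcal R$ such that $\Pr[\mathcal R(e)\in S]\le e^\varepsilon\Pr[\mathcal R(e')\in S]$ for all examples $e,e'$ and all events $S$. A non-interactive protocol chooses $n$ such randomizers, possibly using public randomness. It applies them to independent examples and computes its output from the messages.

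The next lemma is a form of the local factorization mechanism [ENU20].

**Lemma 5.** *Let $a(w)$, for $w$ in a finite set $\mathcal N$, and $b(z)$ be Euclidean vectors with $\|a(w)\|\le\Gamma$ and $\|b(z)\|\le1$. A non-interactive $\varepsilon$-LDP protocol estimates all the values $\mathbb E_\lambda\langle a(w),b(z)\rangle$ within $\xi$, with probability $2/3$, using $O(\Gamma^2\ln(2|\mathcal N|)/(\varepsilon\xi)^2)$ users.*

*Proof.* Append a coordinate so that $\|b(z)\|=1$, and append a zero to $a(w)$. Each user draws a standard Gaussian vector $g$ and sends $(g,s)$. The bit $s$ equals $\operatorname{sign}\langle g,b(z)\rangle$ with probability $e^\varepsilon/(1+e^\varepsilon)$, and its negation otherwise. This message is $\varepsilon$-private, and

$$\mathbb E[sg\mid z]=\sqrt{2/\pi}\,\tanh(\varepsilon/2)\,b(z).$$

Rescaling $s\langle a(w),g\rangle$ gives an unbiased estimate with subgaussian parameter $O(\Gamma/\varepsilon)$. Average over the users and take a union bound. ∎

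## 3 Linear Models: Convex Case

### 3.1 Upper bound

We first show how to minimize any polynomial loss, convex or not.

**Lemma 6.** *Let $p$ have degree at most $D$ and satisfy $|p|\le M$ on $[-1,1]$, where $D,M\ge1$. For $0<\xi\le1$, a non-interactive $\varepsilon$-LDP protocol minimizes $\mathbb E_\lambda\,p(\langle w,z\rangle)$ over $B_d$ within $\xi$, with probability $2/3$, using*

$$O\big(d\,(M/\xi)^3e^{7\Psi(d,D)}/\varepsilon^2\big)$$

*users.*

*Proof.* We claim that $p(\langle w,z\rangle)$ has a factorization as in Lemma 5 with $\Gamma\le Me^{3\Psi(d,D)}$.

Suppose first that $D\le d$. Expand $p(\langle w,z\rangle)=\sum_ja_j\langle w^{\otimes j},z^{\otimes j}\rangle$. Assigning a factor $\sqrt{|a_j|}$ to each side gives a factorization with

$$\Gamma=\sum_j|a_j|.\tag{3}$$

This is at most $(D+1)3^DM\le6^DM$, and (2) gives the claim.

Now suppose that $D>d$. Consider the polynomials of degree at most $D$ on $B_d$, with the supremum norm. This space has dimension $m=\binom{D+d}{d}\le e^{d+\Psi(d,D)}$. By Auerbach's lemma, it has a basis of unit vectors whose coordinate functionals also have norm 1. The polynomial $w\mapsto p(\langle w,z\rangle)$ has coordinates of magnitude at most $M$ in this basis. Hence $\Gamma\le mM$, and (2) again gives the claim.

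By Markov's inequality, the objective is $D^2M$-Lipschitz. Take a net $\mathcal N\subset B_d$ of radius $\xi/(2D^2M)$ and size at most $(6D^2M/\xi)^d$. Estimate the objective on $\mathcal N$ within $\xi/4$ and return the best point. Since $\ln(2|\mathcal N|)=O(dDM/\xi)$ and $D\le e^{\Psi(d,D)}$, Lemma 5 gives the stated bound. ∎

*Proof of the upper bound in Theorem 1.* Subtract $\varphi(0)$ from the loss. Jackson's theorem gives a polynomial of degree $O(k)$ within $\alpha/4$ of $\varphi$. Apply Lemma 6 with $M=2$ and $\xi=\alpha/2$. Powers of $1/\alpha$ are absorbed into the exponent, because $1/\alpha\le2k^2\le2e^{2\Psi(d,k)}$. ∎

### 3.2 KL-divergence bound

All our lower bounds use the following lemma. Its divergence estimate comes from [DJW18, ENU20], and its use with incompatible pairs follows [ENP22]. Call two inputs *incompatible* if no output is correct for both.

**Lemma 7.** *Let $(\lambda_v^+,\lambda_v^-)$ be incompatible pairs, indexed by a random $v$. Suppose that $\mathbb E_v(\lambda_v^+f-\lambda_v^-f)^2\le\Delta^2$ whenever $|f|\le1$. Then every successful non-interactive $\varepsilon$-LDP protocol has $n\ge1/(41\varepsilon^2\Delta^2)$.*

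*Proof.* Fix the public randomness and one randomizer. Let $r(m\mid e)\in[e^{-\varepsilon},e^\varepsilon]$ be the density of its message on input $e$, relative to its message distribution $\nu$ on a fixed input. The function $f_m=(r(m\mid\cdot)-1)/(e^\varepsilon-1)$ is bounded by 1.

The KL divergence between this user's message distributions under $\lambda_v^+$ and $\lambda_v^-$ is at most their $\chi^2$ divergence. The latter is at most

$$e^\varepsilon(e^\varepsilon-1)^2\,\mathbb E_{m\sim\nu}(\lambda_v^+f_m-\lambda_v^-f_m)^2.$$

The prefactor is at most $9\varepsilon^2$. Summing over users and averaging over $v$ and the public randomness, we find that the mean divergence between transcripts is at most $9n\varepsilon^2\Delta^2$.

By incompatibility, the transcripts are at total variation distance at least $1/3$ for every $v$. Pinsker's inequality then makes each divergence at least $2/9$. ∎

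For a distribution $P$ on $[-1,1]$ and a unit vector $u\in\mathbb R^d$, let $P^u$ be the law of

$$tu+\sqrt{1-t^2}\,v,$$

where $t\sim P$ and $v$ is an independent uniform unit vector orthogonal to $u$.

**Lemma 8.** *Let $d\ge3$. Suppose that $P$ and $Q$ are supported on $[-\frac12,\frac12]$ and have equal moments of orders $0,\dots,K$. Then, for uniform $u\in S^{d-1}$ and every $f$ with $|f|\le1$,*

$$\mathbb E_u(P^uf-Q^uf)^2\le4e^{-\Psi(d,K+1)/4}.$$

*Proof.* By the Funk–Hecke formula, the operator that sends $f$ to the function $u\mapsto\delta_t^uf$ multiplies spherical harmonics of degree $j$ by the normalized Gegenbauer polynomial $G_j(t)$. This polynomial has degree $j$ and has the Laplace representation

$$G_j(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,V\big)^j,$$

where $V$ is one coordinate of a uniform point on $S^{d-2}$. See [AH12] for both facts.

Put $a=(d-2)/2$. The variable $B=1-V^2$ has distribution $\operatorname{Beta}(a,\frac12)$. For $|t|\le\frac12$,

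$$|G_j(t)|\le\mathbb E\big(1-(1-t^2)B\big)^{j/2}\le\mathbb E\,e^{-3jB/8}.$$

Let $Y\sim\operatorname{Gamma}(a+\frac12)$ be independent of $B$, so that $BY\sim\operatorname{Gamma}(a)$. For $s\ge0$, Jensen's inequality over $Y$ gives

$$\mathbb E\,e^{-s(a+1/2)B}\le\mathbb E\,e^{-sBY}=(1+s)^{-a}.$$

Consequently,

$$|G_j(t)|^2\le\Big(1+\frac{3j}{4(d-1)}\Big)^{-(d-2)}\le e^{-\Psi(d,j)/4}.$$

The last step uses $d-2\ge d/3$ and the concavity of the logarithm.

The multiplier $\int G_j\,d(P-Q)$ vanishes for $j\le K$. For $j>K$, its square is at most $4e^{-\Psi(d,K+1)/4}$. Parseval's identity completes the proof. ∎

### 3.3 Hard distributions

We need a distribution whose low moments are symmetric, although most of its mass lies at one positive point.

**Lemma 9.** *For every integer $K\ge1$, there is a random variable $X\in[-1,1]$ such that $\mathbb EX^j=0$ for all odd $j\le K$, and $\Pr[X=\tau]\ge\frac34$ for some $\tau\ge1/(20K)$.*

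*Proof.* Let $m=10K$ and $n=9K$. The function $H(\theta)=nR_n(\sin^2(\theta/2))$ is an even, nonnegative trigonometric polynomial of degree $n-1$ and mean 1. For $l=0,\dots,m-1$, put $\theta_l=(1+2\pi l)/m$, and assign mass $H(\theta_l)/m$ to the point $\sin\theta_l$.

Averaging over these $m$ nodes is exact for trigonometric polynomials of degree less than $m$. So, for $j\le K$,

$$\frac1m\sum_lH(\theta_l)\sin^j\theta_l=\frac1{2\pi}\int_{-\pi}^{\pi}H(\theta)\sin^j\theta\,d\theta.$$

The right side is 1 for $j=0$ and vanishes for odd $j$. Take $\tau=\sin(1/m)\ge1/(20K)$. By Lemma 4(3), its mass is at least $\frac nm\big(1-\frac{n^2}{12m^2}\big)>\frac34$. ∎

### 3.4 Lower bound derivation

For a distribution $P$ on $[-1,1]$, define the one-dimensional objective

$$F_P(s)=\int\varphi(st)\,dP(t),\qquad s\in[-1,1].$$

*Proof of the lower bound in Theorem 1.* Fix $K\ge1$, and take $X$ and $\tau$ from Lemma 9.

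**The loss.** Let $h=\tau/24$ and $b=\min\{\frac12,\sigma h/2\}$. Define $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(t)=b\operatorname{clip}\Big(\frac{t-1/4}{h}\Big)+\mu\Big(t-\frac14\Big).$$

Since $\mu\le\min\{\frac14,\sigma/2\}$, we have $\varphi\in\mathcal L(\mu,\sigma)$ and $\mu h\le b$.

**The pair.** Let $Y_\pm=(3\pm X)/8\in[\frac14,\frac12]$. Multiply the law of $Y_\pm$ by the density $1/(8t)$. The resulting measure has mass at most $\frac12$. Complete it to a distribution $P_\pm$ by placing the remaining mass at 0.

For $j\ge1$, the $j$th moment of $P_\pm$ is $\frac18\mathbb EY_\pm^{j-1}$. Hence $P_+$ and $P_-$ have equal moments through order $K$. Since $\mathbb EX=0$,

$$F_{P_\pm}'(s)=\frac18\,\mathbb E\varphi'(sY_\pm)=\frac b8\,\mathbb E\operatorname{clip}\Big(\frac{sY_\pm-1/4}{h}\Big)+\frac{3\mu}{64}\Big(s-\frac23\Big).\tag{4}$$

**Incompatibility in one dimension.** Suppose that $|s-\frac23|\le\tau/100$. When $X=\tau$,

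$$\pm\Big(sY_\pm-\frac14\Big)\ge\frac{s\tau}{8}-\frac{3\tau}{800}\ge h.$$

The expectation in (4) is therefore at least $\frac12$ for $P_+$ and at most $-\frac12$ for $P_-$. The last term of (4) has magnitude at most $\mu h/32\le b/32$. Thus

$$\pm F_{P_\pm}'(s)\ge b/32\qquad\text{whenever }|s-\tfrac23|\le\tau/100.\tag{5}$$

By convexity, every $s\ge\frac23$ has excess loss at least $b\tau/3200$ for $F_{P_+}$. Every $s\le\frac23$ has at least the same excess for $F_{P_-}$. This excess is at least $c\min\{1/K,\sigma/K^2\}$. It exceeds $\alpha$ if $K=\lfloor c_1k\rfloor$ for a small absolute constant $c_1$. The assumption that $\alpha$ is small ensures that $K\ge1$.

**Lifting.** Use the inputs $x\sim P_\pm^u$, $y=1$. Jensen's inequality over the component orthogonal to $u$ gives $L(w)\ge F_{P_\pm}(\langle w,u\rangle)$, with equality when $w$ is a multiple of $u$. So every $\alpha$-minimizer of $L$ projects to an $\alpha$-minimizer of $F_{P_\pm}$, and the two inputs are incompatible. Lemmas 7 and 8 give

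$$n\ge\frac{e^{\Psi(d,K+1)/4}}{164\,\varepsilon^2}\ge\frac{c\,e^{c\Psi(d,k)}}{\varepsilon^2}.$$

**The hinge loss.** Now $\varphi'(t)=\frac12(\operatorname{sign}(t-\frac14)-1)$ away from $t=\frac14$. In both distributions, move mass $\frac18$ from 0 to $-\frac12$. The moments still agree. For $s>0$, the new atom adds $\frac1{16}$ to the derivative, so

$$F_{P_\pm}'(s)=\tfrac1{16}\,\mathbb E\operatorname{sign}(sY_\pm-\tfrac14)$$

almost everywhere. Hence (5) holds almost everywhere with $b=\frac12$, and the rest of the argument is unchanged. ∎

### 3.5 Duality and individual losses

For a general loss, duality supplies two distributions with nearly equal moments and different expected losses. We then mix in a common distribution that separates their minimizers.

*Proof of Theorem 2.* For the upper bound, take a polynomial within $\alpha/4$ of $\varphi$ whose coefficient norm is at most $1+W(\varphi,\alpha/4)$. Use (3) and Lemma 5 to estimate its expectation within $\alpha/8$ on an $(\alpha/8)$-net of $B_d$. The best point has excess $\varphi$-loss at most $\alpha$.

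We turn to the lower bound. By convexity, there are $t_1,\kappa\in(0,1]$ such that $s\mapsto\varphi(t_1s)$ has slope at most $-\kappa$ on $[0,1]$. Then $s\mapsto\varphi(-s)$ has slope at least $\kappa$ there. Put

$$U=\delta_{-1},\qquad V=\delta_{t_1},\qquad\theta=\kappa/4,\qquad\rho=13\sqrt\alpha/\theta.$$

We may assume that $W(\varphi,\rho)>0$, which implies $\rho<1$. Fix $0<W<W(\varphi,\rho)$.

**Duality.** The polynomials of coefficient norm at most $W$ form a convex set at uniform distance at least $\rho$ from $\varphi$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\psi$ on $[-1,1]$, of total variation norm 1, with

$$\int\varphi\,d\psi\ \ge\ \rho+W\sup_{j\ge0}\Big|\int t^j\,d\psi\Big|.$$

Complete its positive and negative parts to distributions $P$ and $Q$ by adding mass at 0. Since $|\varphi|\le1$ and $\varphi(0)=0$, every moment of $P-Q$ has magnitude at most $1/W$, and $F_P(1)-F_Q(1)\ge\rho$.

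**Separating the minimizers.** Let $m=\lceil12/(\theta\rho)\rceil\le13/(\theta\rho)$. For a distribution $S$, define the secant slopes

$$D_i(S)=m\big(F_S(i/m)-F_S((i-1)/m)\big),\qquad1\le i\le m.$$

They lie in $[-1,1]$ and are nondecreasing in $i$. For $i<m$, set

$$g_i=\theta\big(D_i(P)-D_{i+1}(Q)\big)-\big(D_{i+1}(U)-D_i(U)\big)-\big(D_{i+1}(V)-D_i(V)\big).$$

Telescoping gives $\sum_ig_i\ge\theta(m\rho-2)-4\ge\theta m\rho/2$. Fix $i$ with $g_i\ge\theta\rho/2$.

For $r\in[0,1]$, let

$$P_r=\theta P+(1-\theta)\big(rU+(1-r)V\big),$$

and define $Q_r$ in the same way from $Q$. For every $r$, we have $D_i(P_r)-D_{i+1}(Q_r)\ge g_i$. The sum $D_i(P_r)+D_{i+1}(Q_r)$ is negative at $r=0$ and positive at $r=1$, because $(1-\theta)\kappa>\theta$. Choose $r$ at which it vanishes. Then

$$D_i(P_r)\ge\theta\rho/4,\qquad D_{i+1}(Q_r)\le-\theta\rho/4.$$

By convexity, every $s\ge i/m$ has excess loss at least

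$$\frac{\theta\rho}{4m}\ge\frac{(\theta\rho)^2}{52}>3\alpha$$

for $F_{P_r}$. The same holds for every $s\le i/m$ and $F_{Q_r}$.

**Lifting.** The moments now agree only approximately, so we use product distributions on the cube, as in [DF20]. Take $u$ uniform in $\{\pm d^{-1/2}\}^d$. Draw $t$ from $S\in\{P_r,Q_r\}$, and obtain $z$ by multiplying the coordinates of $u$ by independent signs of mean $t$. The example is $(z,1)$.

As an operator on functions on the cube, this multiplies Fourier level $j$ by the $j$th moment of $S$. Parseval's identity therefore gives the second-moment hypothesis of Lemma 7 with $\Delta=1/W$.

Given $t$, the variable $\langle w,z\rangle$ has mean $t\langle w,u\rangle$ and variance at most $1/d$. Hence

$$|L(w)-F_S(\langle w,u\rangle)|\le d^{-1/2}\le\alpha\qquad\text{for all }w\in B_d.$$

An $\alpha$-minimizer of $L$ thus projects to a $3\alpha$-minimizer of $F_S$, and the two inputs are incompatible. Lemma 7 gives $n\ge W^2/(41\varepsilon^2)$. Letting $W$ increase to $W(\varphi,\rho)$ proves the lower bound with $C_\varphi=52/\kappa$.

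Taking $d=\lceil\alpha^{-2}\rceil$ in the lower bound, we see that $N$ is polynomially bounded exactly when $W(\varphi,\rho)$ is polynomially bounded in $1/\rho$. Lemma 12 in Appendix B identifies this property with the stated analyticity condition. ∎

## 4 Linear Models: Large-Margin Case

Write $A=\operatorname{arccosh}(1/2\alpha)$ and $\eta=\frac12-\alpha$. Then $k=A/\sqrt\gamma$ and

$$\max\{\sqrt\eta,\ \ln(1/2\alpha)\}\le A\le\ln(1/\alpha).\tag{6}$$

### 4.1 Upper bound

Fejér polynomials give surrogates of low degree, but they are exponentially large on negative inputs. When $d<k$, it is cheaper to accept a higher degree in return for a smaller range. We do so by first enlarging the margin.

**Lemma 10.** *For every integer $1\le\ell\le1/\gamma$, there is an odd polynomial $g$ of degree less than $2\ell$ that is nondecreasing on $[-1,1]$ and satisfies $g(1)=1$ and $g(\gamma)\ge\ell\gamma/3$.*

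*Proof.* Take

$$g(t)=\frac{\int_0^tR_\ell(s^2)\,ds}{\int_0^1R_\ell(s^2)\,ds}.$$

By Lemma 4(1), the integrand is nonnegative on $[-1,1]$ and the denominator is at most $2/\ell$. By Lemma 4(3), the numerator at $\gamma$ is at least $\gamma-\ell^2\gamma^3/9\ge8\gamma/9$. ∎

*Proof of the upper bound in Theorem 3.* Take $g$ from Lemma 10 with

$$\ell=\min\{\lceil(k/d)^2\rceil,\lfloor1/\gamma\rfloor\},$$

and put $\gamma'=\ell\gamma/3$.

**Case $\eta>1/144$.** Let $j=\lceil2/\sqrt{\gamma'}\rceil$, $m=\lceil\log_4(2/\alpha)\rceil$ and $p=(R_j\circ g)^m$. By Lemma 4, the polynomial $p$ is nonnegative on $[-1,1]$, at least 1 on $[-1,0]$, and at most $\alpha/2$ on $[\gamma,1]$.

Apply Lemma 6 with $\xi=\alpha/2$. Comparing its output $w$ with $w^*$ gives

$$\Pr[\langle w,z\rangle\le0]\le\mathbb E\,p(\langle w,z\rangle)\le\alpha.$$

Return the halfspace defined by $w$.

**Case $\eta\le1/144$.** Let $j=\max\{2,\lceil12\sqrt{\eta/\gamma'}\rceil\}$, $m=1$ and $p=R_j\circ g$. By Lemma 4(4), on $[\gamma,1]$ we have

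$$1-p\ \ge\ a:=\min\{1,j^2\gamma'\}/36\ \ge\ \max\{4\eta,\gamma/27\}.$$

Apply Lemma 6 with $\xi=a/2$. Its output satisfies $\mathbb E[1-p(\langle w,z\rangle)]\ge2\eta$. Return

$$h(x)=\operatorname{clip}\Big(\frac{j^2-1}{3}\,g(\langle w,x\rangle)\Big).$$

Since $g$ is odd and $R_j\ge0$ on $[-1,1]$, Lemma 4(3) gives $yh(x)\ge1-p(\langle w,z\rangle)$. Hence $\operatorname{err}_\lambda(h)\le\frac12-\eta$.

**Number of users.** In both cases, (6) gives $jm=O(1+k/\sqrt\ell)$. The polynomial $p$ has degree at most $D=2\ell jm$ and is bounded by $M=6^{jm}$. Also, $1/\xi=O(1/(\alpha\gamma))$.

If $k\le d$, then $\ell=1$. Both $\ln M$ and $\Psi(d,D)$ are $O(1+k)=O(1+\Psi(d,k))$.

If $k>d$, then $\ell\le2(k/d)^2$ and $k/\sqrt\ell\le d+\sqrt2A$. By (2) and (6),

$$\ln M=O(d+A)=O\big(\Psi(d,k)+\ln(1/\alpha)\big).$$

Moreover, $D=O(\ell+k\sqrt\ell)=O(k^2/d)$, so

$$\Psi(d,D)\le d\ln\big(1+C(k/d)^2\big)=O(\Psi(d,k)).$$

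In either case, Lemma 6 gives the claimed bound. ∎

### 4.2 Lower bound

#### 4.2.1 Hard distributions

The next pair comes from Chebyshev extrapolation. Its masses at $\pm\beta$ are controlled by a single formula, which covers both very small error and error close to $\frac12$.

**Lemma 11.** *Let $0<\beta\le\frac14$ and let $K\ge0$ be an integer. There are distributions $P$ on $[\beta,\frac12]$ and $Q$ on $[-\frac12,\frac12]$, with equal moments through order $K$, such that*

$$P(\{\beta\})\,Q(\{-\beta\})\ge\frac1{\cosh(4K\sqrt{8\beta})}.$$

*Proof.* For $K=0$, take two point masses. Otherwise, let

$$T(t)=T_K\Big(1-\frac{2(t-\beta)}{1/2-\beta}\Big),$$

and let $\beta=t_0<\dots<t_K=\frac12$ be the points at which $T(t_j)=(-1)^j$. For every polynomial $f$ of degree at most $K$, Lagrange interpolation gives

$$f(-\beta)=\sum_{j=0}^K(-1)^ja_jf(t_j),\qquad a_j=\prod_{i\ne j}\frac{t_i+\beta}{|t_i-t_j|}.\tag{7}$$

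Notice that $a_0\ge1$. Put $Z=\sum_{j\text{ even}}a_j$, and define

$$P=\frac1Z\sum_{j\text{ even}}a_j\delta_{t_j},\qquad Q=\frac1Z\Big(\delta_{-\beta}+\sum_{j\text{ odd}}a_j\delta_{t_j}\Big).$$

By (7), these are probability distributions with equal moments through order $K$. Applying (7) to $f=1$ and $f=T$ gives

$$Z=\frac{1+T(-\beta)}2\le\frac{1+T_K(1+16\beta)}2\le\frac{1+\cosh(K\sqrt{32\beta})}2=\cosh^2(K\sqrt{8\beta}).$$

The product of the two masses is at least $Z^{-2}$. Finally, $\cosh^4s\le\cosh4s$. ∎

#### 4.2.2 Lower bound derivation

The distribution $Q$ has mass on both sides of 0, so it is not separable on its own. We use the two-block construction of Dagan and Feldman [DF20], in which the other block supplies the margin.

*Proof of the lower bound in Theorem 3.* Apply Lemma 11 with $\beta=\sqrt2\gamma$ and $K=\lfloor k/14\rfloor$. Since $4\sqrt{8\sqrt2}<14$,

$$\omega:=P(\{\beta\})\,Q(\{-\beta\})>1/\cosh A=2\alpha.$$

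Let $d'=\lfloor d/2\rfloor\ge3$, and let $u,v$ be independent uniform unit vectors in $\mathbb R^{d'}$. Define $\lambda_{u,v}^+$ and $\lambda_{u,v}^-$ by drawing

$$(z_1,z_2)\sim P^u\otimes Q^v\qquad\text{and}\qquad(z_1,z_2)\sim Q^u\otimes P^v,$$

respectively. In both cases, draw an independent uniform label $y$ and set $x=y(z_1,z_2)/\sqrt2$, appending a zero if $d$ is odd. The first distribution has margin $\gamma$ with respect to $(u,0)$, and the second with respect to $(0,v)$.

**Incompatibility.** The distribution $\lambda^+_{u,v}$ has a component of weight $\omega$ in which $(z_1,z_2)\sim\delta_\beta^u\otimes\delta_{-\beta}^v$. The distribution $\lambda^-_{u,v}$ has a component of the same weight in which $(z_1,z_2)\sim\delta_{-\beta}^u\otimes\delta_\beta^v$. The second law is the image of the first under negation.

Because $y$ is uniform, the corresponding distributions of $(x,y)$ differ exactly by a flip of the label. The errors of any hypothesis on these two components therefore sum to 1. Thus

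$$\operatorname{err}_{\lambda^+_{u,v}}(h)+\operatorname{err}_{\lambda^-_{u,v}}(h)\ge\omega>2\alpha.\tag{8}$$

**Indistinguishability.** Given a function $f(x,y)$ bounded by 1, average it over $y$ to obtain a function $\tilde f(z_1,z_2)$ bounded by 1. Then

$$\lambda_{u,v}^+f-\lambda_{u,v}^-f=\big((P^u-Q^u)\otimes Q^v\big)\tilde f-\big(Q^u\otimes(P^v-Q^v)\big)\tilde f.$$

Apply Lemma 8 to the first term with $v$ fixed, and to the second with $u$ fixed. Since $d'\ge d/3$ and $K+1\ge k/14$,

$$\mathbb E_{u,v}(\lambda_{u,v}^+f-\lambda_{u,v}^-f)^2\le16e^{-\Psi(d',K+1)/4}\le16e^{-\Psi(d,k)/168}.$$

Lemma 7 completes the proof. ∎

The argument also applies to the expected-error criterion of [DF20]. Suppose that a learner has expected error at most $\frac12-\eta$, and use the pair constructed for $\alpha=\frac12-\eta/2$. By (8), its two output distributions are at total variation distance at least $\eta$. The proof of Lemma 7 then gives the lower bound for this $\alpha$, multiplied by a factor $\Omega(\eta^2)$.

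## 5 Open problems

Theorems 1 and 3 determine the exponents up to constant factors, and the optimal constants remain unknown. Theorem 2 uses approximation error of order $\sqrt\alpha$ in its lower bound and of order $\alpha$ in its upper bound. This suffices to characterize polynomial sample complexity, but it does not give the exact exponent for every loss. Finally, Lemma 6 searches a net of the ball. It would be useful to know whether the same exponents can be achieved in time polynomial in the number of users.

## A Bounds on the Fejér polynomial

*Proof of Lemma 4.* The weights $b_j=(n-|j|)/n^2$ satisfy $\sum_jb_j=1$ and $\sum_jb_jj^2=(n^2-1)/6$.

Part 1 follows from the trigonometric formula and $|\sin n\theta|\le\min\{1,n|\sin\theta|\}$. Part 2 follows from $1\le T_j\le6^j$ on $[1,3]$.

For part 3, it suffices to show that $T_j(1-2t)\ge1-2j^2t$. When $t=\sin^2\theta$, this is the inequality $\sin^2j\theta\le j^2\sin^2\theta$. When $t<0$, it follows from $T_j'(1)=j^2$ and the convexity of $T_j$ on $[1,\infty)$.

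For part 4, the case $n^2t\ge2$ follows from part 1. Otherwise, $\theta=\arcsin\sqrt t$ satisfies $n\theta\le\pi/\sqrt2$. Since $\sin s\ge s/3$ on $[0,\pi/\sqrt2]$,

$$1-R_n(t)=2\sum_jb_j\sin^2j\theta\ge\frac{(n^2-1)\theta^2}{27}\ge\frac{n^2t}{36}.\qquad∎$$

## B Equivalence of polynomial coefficient norm and analyticity

The next lemma adapts Bernstein's classical characterization of functions that are analytic in a strip. It uses the fact that $\tanh$ maps $\{|\operatorname{Im}u|<\pi/4\}$ conformally onto the unit disc.

**Lemma 12.** *Let $\varphi$ be 1-Lipschitz on $[-1,1]$. Then $W(\varphi,\rho)$ is bounded by a polynomial in $1/\rho$ if and only if $f=\varphi\circ\tanh$ has a bounded holomorphic extension to a strip around the real axis.*

*Proof.* Suppose first that $W$ is polynomially bounded. Choose polynomials $p_m$ within $2^{-m}$ of $\varphi$, with coefficient norms $2^{O(m+1)}$. Set $q_m=(p_{m+1}-p_m)\circ\tanh$.

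On the real axis, $|q_m|\le2^{1-m}$. On $|\operatorname{Im}u|\le\pi/4$, we have $|q_m|\le B2^{am}$ for some constants $a,B\ge1$. Hadamard's three-lines theorem gives

$$|q_m(u)|\le2B\,2^{-m/2}\qquad\text{for }|\operatorname{Im}u|\le\frac{\pi}{8(a+1)}.$$

Hence $p_0\circ\tanh+\sum_mq_m$ converges uniformly on this strip to a bounded holomorphic extension of $f$.

Conversely, suppose that $f$ is bounded and holomorphic on a strip containing $|\operatorname{Im}u|\le\theta$, where $0<\theta\le1$. Implicit constants below may depend on $f$ and $\theta$. For $\omega\ge1$, define the entire function

$$g(u)=\int_{\mathbb R}f(v)\,e^{-(u-v)^2}\,\frac{\sin\omega(u-v)}{\pi(u-v)}\,dv.$$

Since $|\sin(\omega s)/s|\le\omega e^\omega$ when $|\operatorname{Im}s|\le1$, we have $|g|=O(\omega e^\omega)$ on $|\operatorname{Im}u|\le\pi/4$. For real $u$, write

$$g(u)=\int_{\mathbb R}f(u+s)\,e^{-s^2}\,\frac{e^{i\omega s}-e^{-i\omega s}}{2\pi is}\,ds.$$

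Move the contour to $\operatorname{Im}s=-\theta$. Then move the term containing $e^{i\omega s}$ to $\operatorname{Im}s=\theta$. The pole at 0 contributes $f(u)$, and both remaining integrals are $O(e^{-\omega\theta})$, uniformly in $u$.

Given $\rho\le\frac12$, we can therefore choose $\omega=O(\ln(1/\rho))$ so that $|g-f|\le\rho/3$ on $\mathbb R$. The function $G=g\circ\operatorname{artanh}$ is holomorphic on the unit disc and is bounded there by some $H=\rho^{-O(1)}$. By Cauchy's estimate, its Taylor coefficients have magnitude at most $H$.

Since $\varphi$ is 1-Lipschitz, the function $G((1-\rho/3)t)$ is within $2\rho/3$ of $\varphi$ on $[-1,1]$. The absolute values of its Taylor coefficients sum to at most $3H/\rho$. Truncating its Taylor series with error at most $\rho/3$ gives $W(\varphi,\rho)\le3H/\rho$. ∎
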